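\documentclass{article}
\usepackage[a4paper, total={5.5in, 8.3in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend, ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sg}{\operatorname{sg}}

\title{\textbf{\textsc{SignSGD}: Optimal Ballots and the Exact Price of Byzantine Adversaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A majority vote withstands a fraction $\alpha<1-1/(2p)$ of Byzantine workers when honest votes are right with probability $p$. We ask how large a worker can make $p$ from $N$ stochastic gradients and a bound on their variance. Voting the sign of the batch mean is not optimal. We construct a one-bit ballot that errs with probability at most $\frac12(1+s^2)^{-N}$ at signal-to-noise ratio $s\le(2N-1)^{-1/2}$, and this value is exactly minimax. At any ratio, we prove that the worst noise for a large batch is either a rare spike or a Gaussian. We deduce the smallest gradient $\ell_1$-norm that \emph{any} protocol can guarantee as the number of workers grows. For $\alpha\le0.282$ and every $N$, it equals $\|\sigma\|_1\big[(\frac{1-\alpha}{1-2\alpha})^{1/N}-1\big]^{1/2}$. For every $\alpha<\frac12$, we determine it up to a factor $1+O(1/N)$ and find a phase transition at $\alpha\approx0.44$. Majority votes attain these values.
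\end{abstract}

\section{Introduction}

Training on many devices averages out gradient noise, but it also exposes the model to devices that lie. We consider a central server and $M$ synchronous workers, of which a fraction $\alpha$ is Byzantine. In \textsc{SignSGD} with majority vote \cite{b18,b19}, the workers send the signs of their stochastic gradients and the server returns the majority sign of each coordinate. Akoun and Meyer \cite{am} studied this algorithm against omniscient adversaries, assuming only a variance bound on the noise. Their condition for tolerance is $\alpha<1-1/(2p)$, where $p$ is the probability that an honest sign is right.

That analysis takes $p$ as given, and for fixed $p$ its noise term disappears as $M$ grows. Yet $p$ depends on the size of the gradient. It also depends on a choice, because a worker may turn its samples into a vote by any rule it likes. What is the best $p$ that a variance bound can guarantee? Once the workers achieve it, could a server that sees all their samples do better than one that counts votes?

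In this article, we compute the best $p$ and show that, with many workers, the second answer is no. Throughout, $0<\alpha<\frac12$, $\Phi$ is the standard normal distribution function, and
\begin{equation}\label{eq:const}
r=\frac{1-\alpha}{1-2\alpha},\qquad q=\Phi^{-1}\Big(\frac1{2(1-\alpha)}\Big),\qquad C_\alpha=\max\{\ln r,\ q^2\}.
\end{equation}
Suppose that each worker can make $N$ gradient calls. As $M\to\infty$, the minimax expected $\ell_1$-norm of the gradient lies between
\[
\|\sigma\|_1\sqrt{\frac{C_\alpha}{N}}\qquad\text{and}\qquad\|\sigma\|_1\sqrt{\frac{C_\alpha}{N-2C_\alpha}},
\]
and for $\alpha\le0.282$ it is exactly $\|\sigma\|_1\sqrt{r^{1/N}-1}$ (\textbf{Theorem \ref{thm:main}}). To our knowledge, for fixed $\alpha$ and $N\ge2$, this quantity was known only up to constant factors, even for estimating a single real mean.

\section{Previous work}

We first fix the setting, then recall what is known about Byzantine workers and about testing under a variance bound.

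\subsection{Assumptions}

We keep the three assumptions used in \cite{am}. The objective is $f:\R^d\to\R$, its gradient is $g$, and the starting point is $x_0=0$. The vectors $L$ and $\sigma$ have positive entries.

\begin{assumption}[Lower bound]
$f\ge f^*$ everywhere, and $f(x_0)-f^*\le\Delta$.
\end{assumption}

\begin{assumption}[$L$-Smooth]
For all $x,y\in\R^d$,
\[
|f(y)-f(x)-\langle g(x),y-x\rangle|\le\tfrac12\sum_iL_i(y_i-x_i)^2 .
\]
\end{assumption}

\begin{assumption}[Variance bound]
A call at $x$ returns a fresh independent sample $\widetilde g(x)$, whose law depends only on $x$, with $\E\,\widetilde g(x)=g(x)$ and $\operatorname{Var}\widetilde g_i(x)\le\sigma_i^2$.
\end{assumption}

\subsection{Byzantine adversaries}

\begin{definition}[Byzantine adversaries]\label{def:byz}
At most $\alpha M$ workers are chosen before the run, independently of the honest parties' randomness. They collude and send arbitrary messages. They know the objective, the oracle and everything that has happened so far, including the honest samples and messages of the current round.
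\end{definition}

Bernstein et al.\ \cite{b19} treated blind adversaries under symmetric unimodal noise. The condition $\alpha<1-1/(2p)$ appears in \cite{am} and in Mengoli et al.\ \cite{mengoli}. Paz et al.\ \cite{paz} proved convergence for all $\alpha<\frac12$ with growing batches and no assumption on the shape of the noise. They also showed that majority vote has the best robustness coefficient among deterministic binary aggregators. In all these works, an honest vote is the sign of a batch mean.

For general protocols, Yin et al.\ \cite{yin} proved a lower bound of order $\alpha/\sqrt N$ with Gaussian noise. Under a variance bound, robust aggregation of batch means gives an error of order $\sqrt{\alpha/N}$ when $\alpha$ stays away from $\frac12$ \cite{karimireddy,allouah}. Such guarantees multiply the variance of a batch mean by a robustness coefficient, which is at least $\alpha/(1-2\alpha)=r-1$ \cite{allouah}.

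\subsection{Tests under a variance bound}

Lemma 1bis of \cite{am} bounds the probability of a wrong sign by $1/(2S^2)$ at signal-to-noise ratio $S$. Without symmetry, the factor $\frac12$ fails. A variable equal to $-1$ with probability $\frac1{17}$ and to $\frac{13}4$ otherwise has mean $3$ and variance $1$, and $\frac1{17}>\frac1{18}$. We will see that a different vote recovers this factor.

For one sample, Nishiyama \cite{nishiyama} found the least total variation distance between two laws with given means and variances. It is $s^2/(1+s^2)$ for means $\pm s$ and unit variances. Such a result does not automatically extend to batches, because moment classes can lack the stochastic ordering on which classical robust testing relies \cite{magesh}. The distance between general product laws has been characterised up to universal constants \cite{avital}. Sharp constants under a variance bound are known when the error probability tends to zero \cite{catoni,lee,vanparys}. A vote needs them at a fixed error probability, namely $1/(2r)$.

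\section{From signs to ballots}

Let $\mathcal P$ be the set of laws on $\R$ with variance at most $1$, and let $\mu(P)$ be the mean of $P$. By \textbf{Assumption 3}, the law of $\widetilde g_i(x)/\sigma_i$ belongs to $\mathcal P$.

\begin{definition}[Ballot]
A ballot is a measurable map $\varphi:\R^N\to[0,1]$, giving the probability of voting $+1$ rather than $-1$ after seeing $N$ samples. We write $P[\varphi]=\int\varphi\,dP^{\otimes N}$ and, for $s>0$,
\[
e_N(s)=\sup_{\substack{P,Q\in\mathcal P\\ \mu(P)-\mu(Q)\ge2s}}\ \inf_\varphi\ \max\{1-P[\varphi],\ Q[\varphi]\}.
\]
\end{definition}

The two errors of a ballot add up to at least the \emph{overlap}
\[
\omega(P,Q)=\int\min(dP^{\otimes N},dQ^{\otimes N}).
\]
Two pairs with means $\pm s$ and unit variances will matter.
\begin{itemize}
\item \emph{The spike pair.} Both laws give mass $1/(1+s^2)$ to $0$. The remaining mass is at $s+1/s$ for one and at $-(s+1/s)$ for the other. The overlap is $(1+s^2)^{-N}$. Such pairs are standard in lower bounds \cite{devroye}.
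\item \emph{The Gaussian pair} $\mathcal N(\pm s,1)$. The overlap is $2\Phi(-s\sqrt N)$.
\end{itemize}
With $\Omega(t)=\max\{e^{-t},\,2\Phi(-\sqrt t)\}$, these examples give
\begin{equation}\label{eq:pairs}
e_N(s)\ \ge\ \tfrac12\max\{(1+s^2)^{-N},\,2\Phi(-s\sqrt N)\}\ \ge\ \tfrac12\,\Omega(Ns^2).
\end{equation}
The rest of this section proves matching upper bounds.

\subsection{An exactly optimal ballot}

Fix $s>0$ and set
\[
A(z)=1+(s-z)^2,\qquad B(z)=1+(s+z)^2 .
\]
The worker keeps a budget $a$ for wrongly voting $-1$ and a budget $b$ for wrongly voting $+1$. As in testing by betting \cite{betting}, each budget is a nonnegative supermartingale when the corresponding vote would be wrong. The difficulty is to couple the two so that $a+b\ge1$ at the end, whatever the samples are.

\medskip
\begin{algorithm}[H]
\LinesNumbered
\KwIn{threshold $s>0$, samples $X_1,\dots,X_N$.}
$a\leftarrow\frac12(1+s^2)^{-N}$ and $b\leftarrow\frac12(1+s^2)^{-N}$\;
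\For{$k=N,N-1,\dots,1$}{
$z\leftarrow$ the minimiser over $\R$ of $aA(z)^k+bB(z)^k$\;
read the next sample $X$\;
$a\leftarrow a\,\big(1+(s-z)(s-X)\big)_+^2\,/\,A(z)$\;
$b\leftarrow b\,\big(1+(s+z)(s+X)\big)_+^2\,/\,B(z)$\;
}
vote $+1$ with probability $b/(a+b)$, and $-1$ otherwise\;
\caption{The two-budget ballot.}\label{alg:ballot}
\end{algorithm}

\begin{theorem}[Exact minimax ballot]\label{thm:exact}
Suppose that $N=1$ or $(2N-1)s^2\le1$. For every $P\in\mathcal P$ with $|\mu(P)|\ge s$, \textbf{Algorithm \ref{alg:ballot}} votes against the sign of $\mu(P)$ with probability at most $\frac12(1+s^2)^{-N}$. Consequently,
\[
e_N(s)=\tfrac12(1+s^2)^{-N}.
\]
\end{theorem}

\begin{proof}
We show that, when $k$ samples remain unread,
\begin{equation}\label{eq:inv}
aA(w)^k+bB(w)^k\ge1\qquad\text{for all }w\in[-s,s].
\end{equation}
For $k=N$ this follows from convexity and $A(w)+B(w)\ge2(1+s^2)$.

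\emph{Step 1: one update.} Assume \eqref{eq:inv} for some $k\ge1$. Then $(a,b)\ne(0,0)$, so the function in line 3 is strictly convex. Its minimiser $z$ lies in $[-s,s]$ and satisfies
\begin{equation}\label{eq:stat}
a(s-z)A(z)^{k-1}=b(s+z)B(z)^{k-1}.
\end{equation}
Let $\Lambda=aA(z)^k+bB(z)^k\ge1$, and put
\[
u=1-\frac{(s-z)(X-z)}{A(z)},\qquad v=1+\frac{(s+z)(X-z)}{B(z)} .
\]
The new budgets are $a'=aA(z)u_+^2$ and $b'=bB(z)v_+^2$. By \eqref{eq:stat},
\[
\Lambda=aA(z)^ku+bB(z)^kv\le aA(z)^ku_++bB(z)^kv_+ .
\]
For $w\in[-s,s]$, the Cauchy--Schwarz inequality then gives
\[
\Lambda^2\le\big[a'A(w)^{k-1}+b'B(w)^{k-1}\big]\,\Psi(w),
\quad\text{where}\quad
\Psi(w)=\frac{aA(z)^{2k-1}}{A(w)^{k-1}}+\frac{bB(z)^{2k-1}}{B(w)^{k-1}} .
\]
Since $\Psi(z)=\Lambda$, we obtain \eqref{eq:inv} for $k-1$ as soon as $z$ maximises $\Psi$ on $[-s,s]$.

\emph{Step 2: $z$ maximises $\Psi$.} If $k=1$, then $\Psi$ is constant. Let $k\ge2$. If $b=0$, then $z=s$ and $\Psi$ is increasing on $[-s,s]$. The case $a=0$ is symmetric. Otherwise $|z|<s$, and on $(-s,s)$ the derivative $\Psi'(w)$ has the sign of
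\[
aA(z)^{2k-1}\chi(w)-bB(z)^{2k-1},\qquad\text{where}\quad\chi(w)=\frac{(s-w)B(w)^k}{(s+w)A(w)^k}.
\]
This expression vanishes at $w=z$ by \eqref{eq:stat}, so it suffices to show that $\chi$ is nonincreasing. Put $y=s^2-w^2\in(0,s^2]$. Then $A(w)B(w)=(1-y)^2+4s^2$ and
\[
(\ln\chi)'(w)=-\frac{2s}{y}+\frac{4ks(1+y)}{(1-y)^2+4s^2}.
\]
This has the sign of $(2k-1)y^2+(2k+2)y-1-4s^2$, which increases with $y$. At $y=s^2$ it equals $(1+s^2)\big((2k-1)s^2-1\big)\le0$. This proves \eqref{eq:inv} for all $k$.

\emph{Step 3: the error.} At $k=0$ we have $a+b\ge1$, so, given the samples, the vote is $-1$ with probability at most $a$. Suppose that $\mu=\mu(P)\ge s$. The point $z$ is chosen before $X$ is read, and $s-z\ge0$. Conditionally on the past,
\[
\E\big(1+(s-z)(s-X)\big)_+^2\le\E\big(1+(s-z)(\mu-X)\big)^2\le A(z).
\]
Thus the expectation of $a$ never exceeds its initial value. The case $\mu\le-s$ is the same with $b$.

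Finally, given a pair with $\mu(P)-\mu(Q)\ge2s$, subtract the midpoint of the two means from every sample and apply the ballot. This bounds $e_N(s)$ from above, and \eqref{eq:pairs} gives equality.
\end{proof}

\begin{remark}
For $N=1$ and $s=S$, the error is at most $\frac1{2(1+S^2)}<\frac1{2S^2}$. The bound stated in Lemma 1bis of \cite{am} is therefore true for this ballot.
\end{remark}

\begin{remark}
Move the atom of the positive spike law from $0$ to just below $0$, keeping the mean and variance. The batch mean is then negative with probability arbitrarily close to $(1+s^2)^{-N}$, which is twice the optimal error. For the ordinary sign, the condition $\alpha<1-1/(2p)$ can thus be guaranteed only if $s^2\ge(2r)^{1/N}-1$. For our ballot it reads $s^2>r^{1/N}-1$. Only the second threshold vanishes with $\alpha$.
\end{remark}

\subsection{The worst noise at any signal-to-noise ratio}

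\textbf{Theorem \ref{thm:exact}} cannot hold without a restriction on $s$, because the Gaussian pair can be harder than the spike pair. We now show that, for large batches, nothing is harder than both. The method is a Fourier representation followed by convexity, in the spirit of Haagerup's proof of the sharp Khintchine inequality \cite{haagerup}.

It leads to the integral below, which is also the tail of a Gaussian quadratic form in two variables. Extremal tails of such forms were studied by Sz\'ekely and Bakirov \cite{szekely}. We prove directly the case that we need.

\begin{lemma}\label{lem:W}
Let $t>0$, $c\in[0,1)$ and $\rho=\sqrt{1-c^2}$. Then
\[
W(c):=\frac1{2\pi}\int_0^{2\pi}\frac{\rho}{1-c\cos\xi}\exp\Big(-t\,\frac{1-c\cos\xi}{\rho^2}\Big)d\xi\ \le\ \Omega(t).
\]
\end{lemma}

\begin{proof}
Let $I_0,I_1$ be the modified Bessel functions, so that $I_0(y)=\frac1{2\pi}\int_0^{2\pi}e^{y\cos\xi}d\xi$, $I_0'=I_1$ and $(yI_1)'=yI_0$. Put $v=t/\rho^2$. Writing $e^{-va}/a=\int_v^\infty e^{-xa}dx$ with $a=1-c\cos\xi$, we get
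\begin{equation}\label{eq:W}
W(c)=\rho\int_v^\infty e^{-x}I_0(cx)\,dx .
\end{equation}

\emph{Endpoints.} Clearly $W(0)=e^{-t}$. Substituting $x=u/\rho^2$ and writing $y=cu/\rho^2$,
\[
W(c)=\int_t^\infty\frac{e^{-u/(1+c)}}{\sqrt{cu}}\ \sqrt y\,e^{-y}I_0(y)\,du .
\]
The function $\sqrt y\,e^{-y}I_0(y)$ is bounded and tends to $1/\sqrt{2\pi}$ at infinity. By dominated convergence, $W(1^-)=\int_t^\infty e^{-u/2}(2\pi u)^{-1/2}du=2\Phi(-\sqrt t)$. It remains to show that $W'$ cannot be positive at one point and negative at a later one.

\emph{The derivative.} We differentiate \eqref{eq:W} and use the identity
\[
\frac{d}{dx}\Big[xe^{-x}\big(I_1(cx)+cI_0(cx)\big)\Big]=e^{-x}\big(cI_0(cx)-\rho^2xI_1(cx)\big).
\]
This gives
\[
W'(c)=\frac{ve^{-v}}{\rho}\big(I_1(cv)-cI_0(cv)\big).
\]
So $W'$ has the sign of $F(c)=R\big(ct/(1-c^2)\big)-c$, where $R=I_1/I_0$. Since $R'(y)=1-R(y)/y-R(y)^2$, at any zero of $F$ in $(0,1)$ we have
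\[
F'(c)=(1-c^2)\Big(1-\frac1t\Big)\frac{t(1+c^2)}{(1-c^2)^2}-1=\frac{t(1+c^2)-2}{1-c^2}.
\]
Suppose that $F(c_1)>0>F(c_2)$ with $c_1<c_2$. Then $F$ has a zero $c_*\in(c_1,c_2)$ with $F'(c_*)\le0$. Hence $t(1+c_*^2)\le2$, and in particular $t<2$. As $F(c)=c(t/2-1)+O(c^3)$, the function $F$ is negative just to the right of $0$. It therefore has a zero $c_0\in(0,c_1)$ with $F'(c_0)\ge0$. This gives $t(1+c_0^2)\ge2$, which contradicts $c_0<c_*$.
\end{proof}

\begin{theorem}[Spike or Gaussian]\label{thm:all}
For every $N\ge1$ and $s>0$,
\[
\tfrac12\,\Omega(Ns^2)\ \le\ e_N(s)\ \le\ \tfrac12\,\Omega\Big(\frac{Ns^2}{1+2s^2}\Big).
\]
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:pairs}. Fix $P,Q\in\mathcal P$ with $h=\mu(P)-\mu(Q)\ge2s$, and let $u,v$ be their densities with respect to $P+Q$. Set $t=Ns^2/(1+2s^2)$.

\emph{Step 1: a Fourier bound.} The achievable pairs of errors form a convex subset of the plane. By the minimax theorem,
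\begin{equation}\label{eq:bayes}
\inf_\varphi\max\{1-P[\varphi],Q[\varphi]\}=\max_{0\le w\le1}\int\min\big(wu^{\otimes N},(1-w)v^{\otimes N}\big).
\end{equation}
Let $\tau$ be a Cauchy variable of scale $\frac12$, so that $\E\,e^{\mathrm i\tau y}=e^{-|y|/2}$. This yields the classical identity
\[
\min(a,b)=\E\big[a^{1/2+\mathrm i\tau}b^{1/2-\mathrm i\tau}\big]\qquad(a,b\ge0),
\]
where the product is $0$ if $ab=0$. Put $H(\tau)=\int u^{1/2+\mathrm i\tau}v^{1/2-\mathrm i\tau}$. By Fubini's theorem and $\sqrt{w(1-w)}\le\frac12$, the quantity \eqref{eq:bayes} is at most $\frac12\E|H(\tau)|^N$.

\emph{Step 2: symmetrisation.} On $\R^2$, consider the densities $U(x,y)=u(x)v(y)$ and $V(x,y)=v(x)u(y)$. Let $\pi_0$ be the probability measure with density $(U+V)/2$, and set
\[
D=\frac{U-V}{U+V},\qquad c=\sqrt{1-D^2},\qquad\ell=\ln\frac UV,\qquad\delta=\int D^2\,d\pi_0 .
\]
We have $\int(x-y)D\,d\pi_0=h$ and $\int(x-y)^2d\pi_0\le h^2+2$. By Cauchy--Schwarz,
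\[
\delta\ge\frac{h^2}{h^2+2}\ge\frac{2s^2}{1+2s^2},\qquad\text{that is,}\qquad\frac{N\delta}2\ge t .
\]
Moreover, $|H(\tau)|^2=\int U^{1/2+\mathrm i\tau}V^{1/2-\mathrm i\tau}=\int c\cos(\tau\ell)\,d\pi_0$, where the integrand is $0$ when $c=0$. Define
\[
d\nu=\frac{D^2}{\delta}\,d\pi_0,\qquad\psi_\tau=\frac{1-c\cos(\tau\ell)}{D^2}\ge0\quad\text{on }\{D\ne0\}.
\]
Then $\nu$ is a probability measure that does not depend on $\tau$. Since $c\cos(\tau\ell)=1$ where $D=0$, we get $|H(\tau)|^2=1-\delta\int\psi_\tau\,d\nu$. By $1-x\le e^{-x}$ and Jensen's inequality,
\[
|H(\tau)|^N\le\exp\Big(-t\int\psi_\tau\,d\nu\Big)\le\int e^{-t\psi_\tau}\,d\nu .
\]

\emph{Step 3: averaging over $\tau$.} Fix a point with $D\ne0$. If $c=0$, then $\psi_\tau=1$ and $\E\,e^{-t\psi_\tau}=e^{-t}$. Otherwise $c=1/\cosh(\ell/2)$ and $|D|=\tanh(|\ell|/2)$. The variable $\tau\ell$ is Cauchy of scale $|\ell|/2$, so its reduction modulo $2\pi$ has the wrapped Cauchy density
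\[
\frac1{2\pi}\,\frac{\sinh(|\ell|/2)}{\cosh(\ell/2)-\cos\xi}=\frac1{2\pi}\,\frac{\sqrt{1-c^2}}{1-c\cos\xi}.
\]
Hence $\E\,e^{-t\psi_\tau}=W(c)\le\Omega(t)$ by \textbf{Lemma \ref{lem:W}}. Integrating against $\nu$ gives $\E|H(\tau)|^N\le\Omega(t)$.
\end{proof}

\begin{remark}
Taking $w=\frac12$ bounds the overlap itself. For means $\pm S/\sqrt N$ and variances at most $1$, the least total variation distance between $P^{\otimes N}$ and $Q^{\otimes N}$ therefore tends to $\min\{1-e^{-S^2},\,2\Phi(S)-1\}$.
\end{remark}

\section{Extension to arbitrary protocols}

With $p=1-e_N(s)$, the condition $\alpha<1-1/(2p)$ of \cite{am} becomes $e_N(s)<1/(2r)$. We now compare what votes achieve under this condition with what any method can achieve.

\begin{definition}[Minimax error]
A protocol knows $L,\sigma,\Delta,\alpha,N$ and $M$. Each worker makes at most $N$ oracle calls, at adaptively chosen points, and the server makes none. Rounds, memory and communication are unlimited, and the server knows who sends each message. The server finally outputs a point $\widehat x$. We set
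\[
\mathcal R_M=\inf_{\text{protocols}}\ \sup\ \E\,\|g(\widehat x)\|_1,
\]
where the supremum is over objectives and oracles satisfying \textbf{Assumptions 1 to 3} and over adversaries as in \textbf{Definition \ref{def:byz}}.
\end{definition}

The lower bound is the standard indistinguishability argument for contaminated data \cite{chen,yin}, applied to all the samples of a worker at once.

\begin{lemma}\label{lem:lower}
Let $P_\pm\in\mathcal P$ have means $\pm s$, with $s>0$, and overlap $\omega>1/r$. If $\Delta\ge s^2\sum_i\sigma_i^2/(2L_i)$, then $\liminf_{M\to\infty}\mathcal R_M\ge s\|\sigma\|_1$.
\end{lemma}

\begin{proof}
Take $f_\pm(x)=\sum_i(\frac12L_ix_i^2\pm s\sigma_ix_i)$, with oracle $\widetilde g_i(x)=L_ix_i+\sigma_iX$ and $X\sim P_\pm$. Both instances satisfy the assumptions. The answers received by a worker are the same function, in both instances, of its queries and of a tape with law $P_\pm^{\otimes N}$.

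Let $\alpha'=(1-\omega)/(2-\omega)$. The condition $\omega>1/r$ is equivalent to $\alpha'<\alpha$. The probability measure $\Gamma=\max(P_+^{\otimes N},P_-^{\otimes N})/(2-\omega)$ can be written as
\[
\Gamma=(1-\alpha')P_\pm^{\otimes N}+\alpha'\Gamma_\pm
\]
for probability measures $\Gamma_\pm$. Mark each worker independently with probability $\alpha'$. A marked worker follows the protocol with a tape drawn from $\Gamma_\pm$. All tapes are then independent with law $\Gamma$, so $\widehat x$ has the same law in both instances.

As $g_+-g_-=2s\sigma$, the two losses $\min\{\|g_\pm(\widehat x)\|_1,2s\|\sigma\|_1\}$ add up to at least $2s\|\sigma\|_1$. One of them thus has expectation at least $s\|\sigma\|_1$. To make the attack admissible, corrupt nobody when more than $\alpha M$ workers are marked. By Hoeffding's inequality,
\[
\mathcal R_M\ge s\|\sigma\|_1\big(1-2e^{-2M(\alpha-\alpha')^2}\big).\qedhere
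\]
\end{proof}

For the upper bound, we locate each gradient coordinate with finitely many votes. Building an estimator from tests is an idea of Le Cam \cite{lecam}.

\begin{lemma}\label{lem:list}
Let $\frac12<p<1-e_N(s)$ and $G>0$. There are ballots $\varphi_1,\dots,\varphi_J$ and a map $\mathrm{Dec}:\{-1,0,1\}^J\to[-G,G]$ with the following property. If $P\in\mathcal P$, $|\mu(P)|\le G$, and $y$ satisfies
\begin{equation}\label{eq:compat}
y_j=+1\ \text{whenever }P[\varphi_j]>p,\qquad y_j=-1\ \text{whenever }P[\varphi_j]<1-p,
\end{equation}
then $|\mathrm{Dec}(y)-\mu(P)|\le s$.
\end{lemma}

\begin{proof}
Second moments are bounded on $\mathcal P_G=\{P\in\mathcal P:|\mu(P)|\le G\}$. By Prokhorov's theorem, uniform integrability and Fatou's lemma, $\mathcal P_G$ is weakly compact and $\mu$ is continuous on it. So the pairs $(P,Q)\in\mathcal P_G^2$ with $\mu(P)-\mu(Q)\ge2s$ form a compact set.

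Each such pair has a ballot with $P[\varphi]>p$ and $Q[\varphi]<1-p$. By approximation in $L^1(P^{\otimes N}+Q^{\otimes N})$, we may take $\varphi$ continuous. The two inequalities then hold on a neighbourhood of the pair. A finite subcover gives $\varphi_1,\dots,\varphi_J$.

Two laws of $\mathcal P_G$ that satisfy \eqref{eq:compat} for the same $y$ have means less than $2s$ apart, since otherwise some $y_j$ would equal both $+1$ and $-1$. Let $\mathrm{Dec}(y)$ be the midpoint of the infimum and supremum of the means of these laws, or $0$ if there is no such law.
\end{proof}

Given a number of steps $K$, we apply this lemma with
\[
\zeta=s\sqrt{\frac{K\|L\|_1}{2\Delta}},\qquad\Delta'=\Delta+\frac{Ks^2\|\sigma\|_1}{2\zeta},\qquad G=\max_i\frac{\sqrt{2L_i\Delta'}}{\sigma_i}.
\]
Each worker spends all its calls in a single step. As in \textsc{SignSGD}, the server aggregates only by majority.

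\medskip
\begin{algorithm}[H]
\LinesNumbered
\KwIn{number of steps $K$, ballots and decoder from \textbf{Lemma \ref{lem:list}}.}
draw $K$ disjoint committees of $m=\lfloor M/K\rfloor$ workers uniformly at random\;
\For{$k=0,\dots,K-1$}{
\ForEach{worker of committee $k$}{
call the oracle $N$ times at $x_k$\;
for all $i,j$, apply $\varphi_j$ to the $N$ values of $\widetilde g_i/\sigma_i$ and \textbf{push} the vote\;
}
the server computes the sums $V_{ij}$ and \textbf{pushes} $y_{ij}=\sg(V_{ij})$ to everyone\;
$h_i\leftarrow\sigma_i\,\mathrm{Dec}(y_{i1},\dots,y_{iJ})$ and $x_{k+1,i}\leftarrow x_{k,i}-h_i/(L_i+\zeta\sigma_i)$\;
}
output $\widehat x$ drawn uniformly from $x_0,\dots,x_{K-1}$\;
\caption{Descent by majority votes.}\label{alg:descent}
\end{algorithm}

\begin{lemma}\label{lem:upper}
Suppose that $e_N(s)<1/(2r)$, and choose $p<1-e_N(s)$ such that $\gamma=p(1-\alpha)-\frac12>0$. With probability at least $1-K(1+dJ)e^{-m\gamma^2/2}$, \textbf{Algorithm \ref{alg:descent}} satisfies
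\[
\frac1K\sum_{k=0}^{K-1}\|g(x_k)\|_1\le s\|\sigma\|_1+\sqrt{\frac{2\|L\|_1\Delta}{K}} .
\]
In particular, $\limsup_{M\to\infty}\mathcal R_M\le s\|\sigma\|_1$.
\end{lemma}

\begin{proof}
\emph{The votes.} By Hoeffding's inequality for sampling without replacement, a given committee contains more than $(\alpha+\gamma/2)m$ adversaries with probability at most $e^{-m\gamma^2/2}$. Condition on the committees and on the run before step $k$, and suppose that committee $k$ is not of this kind. Let $P$ be the law of $\widetilde g_i(x_k)/\sigma_i$.

If $P[\varphi_j]>p$, the honest votes are independent, and the expected number of them equal to $+1$ is at least $p(1-\alpha-\gamma/2)m\ge(1+\gamma)m/2$. This number exceeds $m/2$ except with probability $e^{-m\gamma^2/2}$. In that case $y_{ij}=+1$, whatever the adversaries send. The case $P[\varphi_j]<1-p$ is symmetric. By a union bound, \eqref{eq:compat} holds at all steps and coordinates with the stated probability. We work on this event.

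\emph{The descent.} Write $w_i=L_i+\zeta\sigma_i$ and $g_i=g_i(x_k)$. By \textbf{Assumption 2} and $L_i\le w_i$,
\begin{align*}
f(x_{k+1})&\le f(x_k)-\sum_i\frac{g_ih_i}{w_i}+\sum_i\frac{h_i^2}{2w_i}\\
&=f(x_k)-\sum_i\frac{g_i^2}{2w_i}+\sum_i\frac{(h_i-g_i)^2}{2w_i}.
\end{align*}
\textbf{Assumptions 1 and 2} also give $g_i(x)^2\le2L_i(f(x)-f^*)$. So if $f(x_k)-f^*\le\Delta'$, then $|g_i|\le G\sigma_i$, and \textbf{Lemma \ref{lem:list}} yields $|h_i-g_i|\le s\sigma_i$. The last sum above is then at most $s^2\|\sigma\|_1/(2\zeta)$. By induction and the choice of $\Delta'$, this holds at every step. Telescoping and applying Cauchy--Schwarz,
\[
\frac1K\sum_k\|g(x_k)\|_1^2\le\big(\|L\|_1+\zeta\|\sigma\|_1\big)\Big(\frac{2\Delta}K+\frac{s^2\|\sigma\|_1}{\zeta}\Big)=\Big(s\|\sigma\|_1+\sqrt{\frac{2\|L\|_1\Delta}K}\Big)^2 .
\]
The first claim follows by Jensen's inequality.

\emph{The limit.} We always have $|h_i|\le G\sigma_i$. So even outside the good event, the iterates lie in a box that depends neither on $M$ nor on the instance. By \textbf{Assumptions 1 and 2}, $f-f^*$ and hence $\|g\|_1$ are uniformly bounded on that box. Since $J$ does not depend on $M$, we can let $M\to\infty$ and then $K\to\infty$.
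\end{proof}

\begin{theorem}[Price of Byzantine adversaries]\label{thm:main}
Let $r,q,C_\alpha$ be as in \eqref{eq:const}, and let $\theta=\max\{\sqrt{r^{1/N}-1},\,q/\sqrt N\}$. Assume that $\Delta\ge\theta^2\sum_i\sigma_i^2/(2L_i)$.
\begin{itemize}
\item[(a)] For every $\alpha\in(0,\frac12)$ and every $N>2C_\alpha$,
\[
\|\sigma\|_1\sqrt{\frac{C_\alpha}N}\le\liminf_{M\to\infty}\mathcal R_M\le\limsup_{M\to\infty}\mathcal R_M\le\|\sigma\|_1\sqrt{\frac{C_\alpha}{N-2C_\alpha}} .
\]
\item[(b)] If $\alpha\le\frac{\sqrt e-1}{2\sqrt e-1}=0.2823\ldots$ and $N\ge1$, or if $N=1$ and $\alpha<\frac12$, then
\[
\lim_{M\to\infty}\mathcal R_M=\|\sigma\|_1\sqrt{\Big(\frac{1-\alpha}{1-2\alpha}\Big)^{1/N}-1}\,.
\]
\end{itemize}
The upper bounds hold for every $\Delta>0$ and are approached by \textbf{Algorithm \ref{alg:descent}}.
\end{theorem}

\begin{proof}
Note that $2\Phi(-q)=1/r$. For $0<s<\theta$, either the spike pair or the Gaussian pair therefore has overlap greater than $1/r$. \textbf{Lemma \ref{lem:lower}} gives $\liminf\mathcal R_M\ge\theta\|\sigma\|_1$. As $r^{1/N}-1\ge(\ln r)/N$, both lower bounds follow.

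The function $\Omega$ is strictly decreasing and $\Omega(C_\alpha)=1/r$. If $s^2>C_\alpha/(N-2C_\alpha)$, then $Ns^2/(1+2s^2)>C_\alpha$, and $e_N(s)<1/(2r)$ by \textbf{Theorem \ref{thm:all}}. \textbf{Lemma \ref{lem:upper}} now proves (a).

In (b), the bound on $\alpha$ means $r\le\sqrt e$, so that $r^{1/N}-1\le e^{1/(2N)}-1<1/(2N-1)$. Hence \textbf{Theorem \ref{thm:exact}} applies when $s^2$ is slightly larger than $r^{1/N}-1$. For $N=1$ it applies without any condition. It gives $e_N(s)<1/(2r)$, and \textbf{Lemma \ref{lem:upper}} concludes.
\end{proof}

\begin{remark}[Phase transition]
The function $e^{-t}-2\Phi(-\sqrt t)$ vanishes at $0$ and at infinity. Its derivative has the sign of $e^t-2\pi t$, which is positive, then negative, then positive. It thus has exactly one positive zero, $t_0\approx1.536$, a constant that also appears in \cite{szekely}. Hence $C_\alpha=\ln r$ up to $r=e^{t_0}$, that is, up to $\alpha\approx0.440$, and $C_\alpha=q^2$ afterwards. Beyond this point, a promise that the noise is Gaussian would not improve the leading constant.
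\end{remark}

\begin{remark}
The adversaries of \textbf{Lemma \ref{lem:lower}} never inspect an honest worker, whereas \textbf{Lemma \ref{lem:upper}} holds against omniscient ones. Omniscience therefore changes neither the value in (b) nor the leading constant in (a).
\end{remark}

\section{Implementation}

\textbf{Algorithm \ref{alg:ballot}} reads each sample once, stores two numbers per coordinate, and solves one scalar convex problem per sample. In the range of \textbf{Theorem \ref{thm:main}}(b), it also makes \textbf{Lemma \ref{lem:list}} explicit.

Choose $s'<s$ to which \textbf{Theorem \ref{thm:exact}} applies, with $p<1-\frac12(1+s'^2)^{-N}$. For each multiple $u$ of $s-s'$ in $[-G-s,G+s]$, run the ballot with threshold $s'$ on the samples minus $u$. Under \eqref{eq:compat}, the outcome is $+1$ for $u\le\mu(P)-s'$ and $-1$ for $u\ge\mu(P)+s'$. The largest $u$ with outcome $+1$, clipped to $[-G,G]$, is thus within $s$ of $\mu(P)$.

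The ballot can also replace the sign in \textsc{SignSGD} with no other change. The resulting bound has an extra factor $2$ and contains no unknown probability.

\begin{corollary}
Let $n=1$ or $(2n-1)s^2\le1$, and set $p=1-\frac12(1+s^2)^{-n}$. Assume that $\gamma=p(1-\alpha)-\frac12>0$ and $\varepsilon=e^{-2\gamma^2M}<\frac12$. At each step, let every honest worker vote on coordinate $i$ by applying \textbf{Algorithm \ref{alg:ballot}} to $n$ fresh values of $\widetilde g_i/\sigma_i$. Let $V$ be the sum of the votes, and update $x\leftarrow x-\eta\sg(V)$ with $\eta=\sqrt{\Delta/(\|L\|_1K)}$. Under \textbf{Assumptions 1 to 3},
\[
\frac1K\sum_{k=0}^{K-1}\E\|g(x_k)\|_1\le\frac1{1-2\varepsilon}\Big[2s\|\sigma\|_1+\frac32\sqrt{\frac{\|L\|_1\Delta}K}\Big].
\]
\end{corollary}

\begin{proof}
Condition on the past. If $|g_i|\ge s\sigma_i$, then by \textbf{Theorem \ref{thm:exact}} and Hoeffding's inequality, more than $M/2$ honest votes are right with probability at least $1-\varepsilon$. Otherwise we use $g_i\sg(V_i)\ge-|g_i|$. In both cases,
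\[
\E[g_i\sg(V_i)]\ge(1-2\varepsilon)|g_i|-2s\sigma_i .
\]
Insert this in $f(x_{k+1})\le f(x_k)-\eta\langle g,\sg(V)\rangle+\eta^2\|L\|_1/2$ and sum over $k$.
\end{proof}

\section{Numerical values}

The table evaluates our formulas; we ran no training experiments. The bold entry in each column is $C_\alpha$, the large-$N$ value of $N$ times the squared minimax error, in units of $\|\sigma\|_1^2$. The last row is the lower limit on robustness coefficients from \cite{allouah}. It is the constant obtained by treating the batch mean as a single sample of variance $\sigma_i^2/N$.

\begin{center}
\begin{tabular}{l|ccccc}
$\alpha$ & 0.10 & 0.25 & 0.40 & 0.45 & 0.49\\ \hline
Spike noise, $\ln r$ & \textbf{0.118} & \textbf{0.405} & \textbf{1.10} & 1.70 & 3.24\\
Gaussian noise, $q^2$ & 0.020 & 0.186 & 0.94 & \textbf{1.78} & \textbf{4.25}\\
Variance of the batch mean only, $r-1$ & 0.125 & 0.5 & 2 & 4.5 & 24.5
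\end{tabular}
\end{center}

\section{Conclusion}

The condition $\alpha<1-1/(2p)$ was introduced as a sufficient condition for one algorithm. With $p$ replaced by the success probability of the best ballot, it gives the limit of every protocol with many workers: exactly for $\alpha\le0.282$, and to leading order in $N$ for all $\alpha<\frac12$. In this limit, real-valued messages and worker histories bring no improvement over counting votes.

Some questions remain open. For larger $\alpha$ and $N\ge2$, \textbf{Theorem \ref{thm:main}} leaves a factor $(1-2C_\alpha/N)^{-1/2}$ and requires $N>2C_\alpha$. Its ballots then come from a compactness argument, and an explicit construction would be preferable. We also assume that $\sigma$ and $\alpha$ are known, and we let $M$ grow with $d$ and $N$ fixed. We do not determine how many workers are needed to approach the limit.

\end{document}
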